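# Exponential Weight Normalization Can Destroy the Margin of Deep Homogeneous Neural Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Once gradient flow on a homogeneous neural net separates the training data, the decision boundary stays a fixed distance from it. This also holds with standard weight normalization (SWN). For exponential weight normalization (EWN), the asymptotic rates of Morwani and Ramaswamy assume a positive limiting margin. We show that this assumption can fail, and we determine how badly. For fully connected nets of any depth $L\ge4$, with ReLU or any higher power of it, there are a dataset and an open set of initializations from which EWN eventually misclassifies all but an arbitrarily small fraction of noisy copies of the training points. SWN from the same initializations misclassifies none. For ReLU nets, the distance from the data to the decision boundary is always $\Omega((\log t)^{-(\sqrt L-1)/2})$, and this exponent is optimal up to an additive $5/4$. An exponent of order $\sqrt L$ occurs on an open set of initializations.

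## 1 Introduction

A leading explanation for generalization in neural nets is that training favours a large margin. For homogeneous nets, it rests on a monotonicity property: after the data is separated, a smoothed normalized margin never decreases (Lyu and Li, 2020). Training for longer therefore cannot bring the decision boundary arbitrarily close to the data.

Morwani and Ramaswamy (2022) studied how weight normalization changes this picture. They showed that EWN gives each neuron a learning rate proportional to its squared norm, and that training to very small loss favours sparse, easily pruned nets. Their tight rates for the loss and the weight norm assume that the limiting normalized margin $\rho$ is positive. It is natural to try to derive $\rho>0$ from separability, as one can without normalization. We show that this is impossible. Normalizing the margin differently cannot help, because the classifier itself degenerates.

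**Our Contributions.**

- We construct fully connected nets, including smooth ones, on which EWN raises the error under small input noise from $0$ to at least $1-\epsilon$, while the loss tends to zero (Theorem 2).
- Assuming only separability, we bound how fast the decision boundary can approach the data (Theorem 3).
- For ReLU nets of depth $L$, we match this bound. The worst-case distance is $(\log t)^{-\sqrt L/2+O(1)}$ (Theorem 4).
- We show that the worst-case exponent remains $\Theta(\sqrt L)$ after any null set of initializations is discarded (Theorem 5).

## 2 Related Work

### 2.1 Inductive Bias

Soudry et al. (2018) proved margin maximization for linear classifiers. Lyu and Li (2020) and Ji and Telgarsky (2020) treated homogeneous nets, and Jacobs and Montúfar (2026) extended margin monotonicity to a class of mirror flows. We use the smoothed margin of Lyu and Li throughout.

Several negative results are known. Vardi, Shamir and Srebro (2022) showed that the limit need not maximize the margin even locally. Vardi, Yehudai and Shamir (2022) showed that it can be far less robust than other interpolating nets. Melamed et al. (2023) traced adversarial examples to weights that training never changes, and such weights also matter here. For unnormalized homogeneous nets, however, the distance to the boundary stays bounded below on each fixed dataset.

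The closest earlier example is due to Kunin et al. (2023). They give a quasi-homogeneous linear classifier whose limiting robustness tends to zero as a parameter of the data approaches a threshold. In our examples the net is homogeneous, the dataset is fixed, and robustness tends to zero with training time.

Our ReLU constructions use orthogonal inputs and weights that come to rest at a kink. Boursier et al. (2022) analyze these features for shallow nets.

### 2.2 Normalization

Salimans and Kingma (2016) introduced SWN and mentioned EWN. Wu et al. (2020) and Chou et al. (2023) studied the bias of SWN in regression. Vega et al. (2026) cover both variants for linear models whose loss attains its minimum. Soleymani et al. (2026) construct deep nets with normalization layers that have exponentially small adversarial radius.

For deep classifiers trained by EWN, Morwani and Ramaswamy (2022) proved a loss bound of $O(1/t)$ from separability alone. They obtained $\Theta(1/(t\log^2t))$ under further assumptions, including $\rho>0$. We know of no earlier bound, in either direction, on how fast the margin can decay under EWN.

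## 3 Problem Setup

We consider fully connected nets
$$\Phi(w,x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x)),\qquad \sigma(z)=\max(z,0)^r,\quad r\ge1,$$
with scalar output and $D=L-1$ hidden layers. The net is homogeneous of degree $c_l=r^{L-l}$ in $W_l$, and of total degree $\bar c=\sum_l c_l$. For $r>1$ it is $C^1$, so it belongs to the class of Morwani and Ramaswamy. Each neuron $u$, including the output, has an incoming weight vector $w_u$, which is nonzero at initialization.

For a finite dataset $(x_i,y_i)$ with $y_i=\pm1$, put
$$q_i=y_i\Phi(w,x_i),\qquad \mathcal L=\sum_ie^{-q_i},\qquad Q=\log\frac1{\mathcal L},\qquad S=\sum_iq_ie^{-q_i}.$$
Since $q_i\ge Q$, we have $S\ge\mathcal LQ$.

SWN writes $w_u=\gamma_uv_u/\|v_u\|$, and EWN writes $w_u=e^{\alpha_u}v_u/\|v_u\|$. Both run gradient flow on the new parameters, with $\|v_u(0)\|=1$. By Theorem 1 of Morwani and Ramaswamy, the EWN flow is
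$$\dot w_u=-\|w_u\|^2\xi_u,\qquad \xi=\nabla\mathcal L(w).\tag{1}$$

For $r=1$, a trajectory is an absolutely continuous curve satisfying (1) almost everywhere, with $\xi$ in the Clarke subdifferential of $\mathcal L$. Locally Lipschitz functions definable in an o-minimal structure, such as $\mathcal L$, obey the chain rule $\dot{\mathcal L}=\langle\xi,\dot w\rangle$ almost everywhere along such curves (Davis et al., 2020, Theorem 5.8).

Under EWN, $\dot\alpha_u=-\langle w_u,\xi_u\rangle$. The Cauchy–Schwarz inequality gives
$$-\dot{\mathcal L}=\sum_u\|w_u\|^2\|\xi_u\|^2\ge\sum_u\dot\alpha_u^2,\qquad\text{so}\qquad \frac{d}{dt}\log Q\ge\frac1S\sum_u\dot\alpha_u^2\quad\text{when }\mathcal L<1.\tag{2}$$
The first inequality keeps every $\alpha_u$ bounded on bounded time intervals, so trajectories exist for all time.

We measure the classifier by its *robust radius* and its *noisy error*:
$$R(w)=\min_i\,\inf\{\|\zeta\|:y_i\Phi(w,x_i+\zeta)\le0\},\qquad \mathrm{err}_\delta(w)=\Pr[\,y_i\Phi(w,x_i+\zeta)\le0\,].$$
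In the second definition, $i$ is uniform and $\zeta$ is uniform in the ball of radius $\delta$.

Let $\Pi(w)=\prod_l\|W_l\|_F^{c_l}$. By homogeneity, $\Phi(w,\cdot)$ is $O(\Pi)$-Lipschitz on bounded sets. As in Sokolić et al. (2017), it follows that when $\mathcal L<1$,
$$R(w)\ge c\,\frac{\min_iq_i}{\Pi(w)}\ge c\,\frac{Q}{\|w\|^{\bar c}},\tag{3}$$
where $c>0$ depends only on the architecture and the data.

## 4 Margin Collapse under Weight Normalization

### 4.1 Assumptions

Our general bounds use only the separability assumption of Morwani and Ramaswamy.

**(A1)** $\mathcal L(w(t_0))<1$ at some time $t_0$.

We do not assume that weights or gradients converge in direction. Every example satisfies (A1) with $t_0=0$, and every statement covers all trajectories from the given initialization.

### 4.2 Standard versus Exponential Weight Normalization

We first record the baseline, which follows from the argument of Lyu and Li (2020).

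**Proposition 1.** *Under (A1), SWN and unnormalized gradient flow satisfy $R(w(t))\ge c\,Q(t_0)/\|w(t_0)\|^{\bar c}$ for all $t\ge t_0$.*

EWN has no such guarantee.

**Theorem 2.** *Let $L\ge4$, $r\ge1$ and $0<\epsilon<1$. There are layer widths, a dataset of linearly independent unit vectors, a number $\delta_0>0$, and a nonempty open set of initializations with $\mathcal L<1$, from which the following hold for every $0<\delta\le\delta_0$.*

*(i) For SWN and unnormalized gradient flow, $\mathrm{err}_\delta(w(t))=0$ for all $t\ge0$.*

*(ii) For EWN, $\liminf_{t\to\infty}\mathrm{err}_\delta(w(t))\ge1-\epsilon$.*

In case (ii), $R(w(t))\to0$. By (3), the normalized margin tends to zero, so $\rho>0$ fails on an open set even for smooth nets. Theorem 3 below gives $Q\sim\log t$, so also $\|w\|^{\bar c}/\log t\to\infty$. Thus the norm rate $\Theta((\log t)^{1/\bar c})$ of Morwani and Ramaswamy does not hold under separability alone.

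## 5 Collapse Rates

**Theorem 3.** *Let $K=\frac12\big(1+(\sum_{l=1}^Lc_l^2)^{1/2}\big)$. Under (A1), EWN satisfies the following.*

*(i) $Q\sim\log t$ and $\mathcal L=O(1/(t\log^2t))$.*

*(ii) $R(w(t))=\Omega\big((\log t)^{-(K-1)}\big)$.*

*For ReLU nets, $K-1=\frac{\sqrt L}2-\frac12$.*

The exponent does not depend on the widths or the data. For ReLU nets it is nearly exact.

**Theorem 4.** *Let $r=1$ and $L\ge13$. There are layer widths, an orthonormal dataset and an initialization with $\mathcal L<1$ from which EWN satisfies*
$$R(w(t))=O\Big((\log t)^{-\left(\frac{\sqrt L}2-\frac74\right)}\Big).$$

This initialization has exact symmetries. They can be removed at the cost of a constant factor in the exponent.

**Theorem 5.** *Let $r=1$ and let $L$ be sufficiently large. There are a net of width at most $L$, an orthonormal dataset of at most $L$ points, and a nonempty open set of initializations with $\mathcal L<1$, from which EWN satisfies*
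$$R(w(t))=O\big((\log t)^{-\sqrt L/40}\big).$$

## 6 Proof Sketch

We describe the ReLU case. Complete proofs are in the appendices.

Suppose each training point uses one path through the net. In a suitable time variable $s$, the log-norm of a neuron grows at a rate proportional to the share of the loss carried by the paths through it. The shares adjust so that the rates have the same sum along every path. Partial sums along different paths can still differ greatly.

At depth four, a point with its own path can have rates $(1,1,1)$. Then $n$ points whose paths merge in the third hidden layer have rates $(\mu,\mu,n\mu)$, with $\mu=3/(n+2)$. The weights between different paths receive no gradient, so they can stay at $-1$. A perturbation that activates the first path produces a signal of order $e^s$ in the first layer. For large $n$, this switches off the second-layer neurons of the other paths, whose inputs have order $e^{2\mu s}$. That is the mechanism of Theorem 2.

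For Theorem 4, we split the layers into about $\sqrt L$ blocks. Each training point makes its neurons grow quickly in only one block. A perturbation passes through the fast neurons of every block and collects all their gains. To slow a point down outside its block, we spread it over many identical neurons.

For Theorem 5, we replace the identical neurons by separate paths for different training points. Additional points keep those paths apart, and the weights that must vanish reach zero in finite time.

## 7 Conclusion

EWN drives the loss of a deep homogeneous net to zero, but it can also drive the decision boundary onto the data. For ReLU nets, the worst-case exponent of this collapse is $\sqrt L/2+O(1)$.

Our results concern gradient flow with every neuron normalized. The open sets have positive probability under Gaussian initialization, but we do not claim that this probability is large. We leave open depths two and three, the best constant in Theorem 5, the sharp exponent for $r>1$, and discrete steps.

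## Appendix A. Proof of Proposition 1

For both flows, Euler's identity gives $\langle w,\dot w\rangle=-\langle w,\xi\rangle=\bar cS$. Both also satisfy $-\dot{\mathcal L}\ge\langle w,\dot w\rangle^2/\|w\|^2$. For SWN, this follows from $-\dot{\mathcal L}\ge\|\dot\gamma\|^2$ and $\|w\|=\|\gamma\|$. Therefore
$$\frac d{dt}\log Q\ge\frac{\bar c^2S^2}{\mathcal LQ\|w\|^2}\ge\frac{\bar c^2S}{\|w\|^2}=\bar c\,\frac d{dt}\log\|w\|.$$
So $Q/\|w\|^{\bar c}$ is nondecreasing, and (3) applies. ∎

## Appendix B. Proof of Theorem 2

### B.1 Path Systems

All three constructions use the following framework. The inputs are unit vectors. Each layer is partitioned into *bundles*, and bundle $B$ has $N_B$ neurons. Point $i$ has a *path* $P_i$, consisting of one bundle per layer and ending at the output. We require that:

- every bundle lies on a path;
- each first-layer bundle lies on only one path;
- paths sharing a bundle in layer $D$ have the same label.

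The *edges* of $P_i$ are its pairs of consecutive bundles, together with an input edge from $x_i$ to its first bundle. If edge $e$ ends at bundle $B$ in layer $l$, write $c_e=c_B=c_l$.

The *frozen part* of $w_u$ consists of its entries that lie on no edge. For a first-layer neuron of $P_i$, it is the component orthogonal to $x_i$. Weights are *adapted* if the frozen parts have equal norms within each bundle, and each edge has a value $w_e>0$ such that:

- on the input edge of $P_i$, every neuron has $\langle w_u,x_i\rangle=w_e$;
- on an edge between hidden bundles, all weights equal $w_e$;
- on the last edge of $P_i$, all weights equal $y_iw_e$.

The *masked loss* is obtained by setting all neurons outside $P_i$ to zero on input $x_i$. It is smooth near adapted weights. Its EWN flow, the *masked flow*, leaves the frozen parts fixed and preserves adaptedness by symmetry. Along this flow, $q_i$, $Q$ and $S$ refer to the masked loss, and $q_i$ is a constant multiple of $\prod_{e\in P_i}w_e^{c_e}$.

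Given *masses* $m_i>0$ with sum $M$, define the *rates*
$$\pi_B=\frac{c_B}{N_B}\sum_{i:B\in P_i}m_i.$$
Put $\pi_e=\pi_B$ when $e$ ends at $B$. The masses are *balanced* if
$$\sum_{B\in P_i}c_B\pi_B=E\quad\text{for every }i,$$
with a common value $E$. We use the clock $ds=S\,dt/M$, started at a large value $s_0$. The notation $\asymp$ means equality up to positive factors independent of $s$ and $s_0$.

The following lemma, like the later ones, is proved in Appendix F.

**Lemma 6.** *Fix balanced masses and a constant $C_0$. Start the masked flow at adapted weights whose frozen parts have norm at most $C_0$, with $w_ee^{-\pi_es_0}\in[1/C_0,C_0]$ on every edge. If $s_0$ is large enough, then $s\to\infty$ as $t\to\infty$, and for all $s\ge s_0$,*
$$w_e\asymp e^{\pi_es},\qquad q_i\asymp Q\asymp e^{Es}.$$

### B.2 The Construction

For each label, take $n$ *ordinary* points and $J$ *outliers*. An ordinary point and an outlier of the same label have inner product $-a$. All other pairs are orthogonal. For small $a>0$ the Gram matrix is positive definite, so such linearly independent unit vectors exist.

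All bundles are single neurons. The hidden paths are disjoint, except that the $n$ ordinary points of each label share one neuron in layer $D$. Give outliers mass $1$, and ordinary points mass
$$\mu=\frac{\sum_{l\le D}c_l^2}{\sum_{l<D}c_l^2+nc_D^2}.$$
These masses are balanced. Choose $J$, and then $n$, so that
$$\mu<\tfrac12,\qquad (1-2^{-J})\frac n{n+J}\ge1-\epsilon.$$

Set $w_e=e^{\pi_es_0}$. Give the frozen part of each first-layer neuron inner product $-1$ with every other training input. Set all other frozen weights to $-1$. Let $U$ be a small bounded neighborhood of this point. For large $s_0$, every point of $U$ is adapted, satisfies the hypotheses of Lemma 6, and has $Q\ge1$.

Along the masked flow from $U$, every neuron outside $P_i$ has strictly negative preactivation on $x_i$. The true and masked losses therefore agree near the trajectory, and it is the unique EWN trajectory.

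Proposition 1 gives (i) for some $\delta_0<a$, uniformly over $U$.

For (ii), fix an ordinary point $x_i$ and a perturbation $\|\zeta\|\le\delta$. Let $A$ be the set of outliers $j$ with $y_j=-y_i$ and $\langle x_j,\zeta\rangle>0$. The outliers are orthogonal, so $A\ne\emptyset$ with probability $1-2^{-J}$. Almost surely none of these inner products is zero. Fix such a $\zeta$, and evaluate the net on $x_i+\zeta$ as $s\to\infty$.

*First layer.* The neuron of point $j$ has preactivation $w_e\langle x_j,x_i+\zeta\rangle+O(1)$. Outliers in $A$ have activations of order $e^{rc_1s}$. The other outliers are inactive; for those with label $y_i$, this uses $\delta<a$. Ordinary neurons have activations $O(e^{rc_1\mu s})$.

*Second layer.* Since $L\ge4$, the ordinary paths have not yet merged. An ordinary neuron receives positive input $O(e^{(c_2+rc_1)\mu s})$ and negative input of order $e^{rc_1s}$. As $(c_2+rc_1)\mu<rc_1$, it is inactive.

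*Remaining layers.* Neurons outside the paths of $A$ now receive no positive input. The paths of $A$ stay active: inductively, their activations in each layer have the same order, their edge weights diverge, and the weights between them are bounded.

The output therefore has sign $-y_i$ for all large $s$. Fatou's lemma gives (ii). ∎

## Appendix C. Proof of Theorem 3

For $t\ge t_0$, put $p_u=\dot\alpha_u/S$. Euler's identity for the output layer gives $p_{\rm out}=1$. Choose any neuron $u_l$ in each layer. Since $4K(K-1)=\sum_{l<L}c_l^2$,
$$\sum_{l=1}^Lc_lp_{u_l}\le1+\sum_{l<L}\Big(Kp_{u_l}^2+\frac{c_l^2}{4K}\Big)=K\Big(1+\sum_{l<L}p_{u_l}^2\Big)\le K\sum_up_u^2.$$
By (2), the quantity $\sum_lc_l\alpha_{u_l}-K\log Q$ is nonincreasing. Maximizing over the finitely many choices of neurons gives
$$\Pi(w)\le CQ^K.\tag{4}$$

Homogeneity in each layer gives $\|w_u\|\|\xi_u\|\le C\mathcal L\Pi$. Also, $-\dot{\mathcal L}\ge\dot\alpha_{\rm out}^2=S^2\ge\mathcal L^2Q^2$. Hence
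$$Q^2\le\frac d{dt}e^Q\le CQ^{2K}.$$
The left inequality and $Q\ge Q(t_0)>0$ give $Q\ge\log t-O(1)$. The right inequality shows that $e^{(1-\epsilon)Q}$ has bounded derivative for each $\epsilon\in(0,1)$. Thus $Q\sim\log t$. Integrating the left inequality again gives $1/\mathcal L=\Omega(t\log^2t)$, which proves (i).

Part (ii) follows from (3) and (4). ∎

## Appendix D. Proof of Theorem 4

### D.1 Two Lemmas for ReLU Nets

Here and in Appendix E, $r=1$ and the inputs are the standard basis vectors. We regard the coordinate $x_i$ as the layer-$0$ neuron of $P_i$. A neuron is *active* if its preactivation is positive.

Write $w=(\theta,z)$, where $z$ is a chosen set of frozen weights. An adapted point with $z=0$ is *clean* if, on every input $x_i$:

- active neurons outside $P_i$ feed into $P_i$ only through weights in $z$;
- hidden neurons with zero preactivation receive input from active neurons only through weights in $z$.

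Near a clean point, the loss is a continuous selection of finitely many smooth *pieces*. They are obtained by declaring each zero-preactivation neuron to be on or off, for each input. Let $V=\sum_kz_k^2/\|w_{u(k)}\|^2$, where $u(k)$ is the neuron with incoming weight $z_k$.

**Lemma 7.** *(i) Near a clean point, every EWN trajectory satisfies*
$$\dot V=-2\big[\mathcal L(\theta,z)-\mathcal L(\theta,0)\big]+O(V).$$
*The same holds for a subset of $z$ and the loss terms that depend on it, if those terms depend on no other part of $z$.*

*(ii) Suppose that every point of a masked trajectory is clean and has a neighborhood on which $\mathcal L(\theta,z)\ge\mathcal L(\theta,0)-O(\|z\|^2)$. Then this is the only EWN trajectory from its initial point.*

Next, suppose that $x_0$ has label $-1$ and its own hidden path $P_0$ of single neurons, each with rate $\nu$. A *relay* is a sequence $u_0,\dots,u_D$ of neurons outside $P_0$, one per layer, such that:

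- the weight from $u_{l-1}$ to $u_l$ is $\asymp e^{\eta_ls}$, and $u_D$ has positive output weight;
- the weights from $P_0$ to the relay are zero;
- the weights from $P_0$ to all other hidden neurons outside $P_0$ are negative constants, as are those from the relay to the hidden neurons of $P_0$.

A *side weight* is a positive weight from the relay to a hidden neuron outside it. Put
$$g_k=D\nu-\sum_{l>k}\eta_l.$$

**Lemma 8.** *Suppose an EWN trajectory coincides with a masked trajectory as in Lemma 6 and has a relay. Suppose also that, for $0\le k<D$:*

*(a) $g_k<(k+1)\nu$;*

*(b) every side weight leaving $u_k$ is $O(e^{\eta s})$ for some $\eta<k\nu-g_k$.*

*Then $R(w(t))=O((\log t)^{g_0/E})$.*

### D.2 The Construction

Let $J\ge3$ be the largest integer with $J(J+1)\le L$. Divide the last $J^2+J-1$ hidden layers into $J$ *blocks* of $J$ layers, with one *gap* layer between consecutive blocks.

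Take $x_0$ with label $-1$, and $x_1,\dots,x_J$ with label $+1$. Their hidden paths are disjoint. The path $P_0$ consists of single neurons. For $j\ge1$, the path $P_j$ has single neurons in block $j$ and bundles of size $N\ge3$ in all other hidden layers. Put
$$H=J+\frac{D-J}N,\qquad m_0=\nu=\frac HD,\qquad m_1=\dots=m_J=1.$$
These masses are balanced, with $E=H+J+H/D$.

The relay starts at $x_1$ and follows $P_1$ up to the first block. In block $j$ and the gap after it, the relay uses one neuron of $P_j$ per layer.

Set $w_e=e^{\pi_es_0}$, and choose the frozen weights as follows.

- The relay weight from each gap into the next block is $+1$.
- The weights from $P_0$ to the relay are zero. These form $z$.
- All other frozen weights are $-1$, except that each relay neuron in a bundle of size $N$ has one of them changed to $-\sqrt2$.

The last change compensates for the zero weight, so the weights are adapted.

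**The masked flow is the true flow.** On $x_j$ with $j\ge1$, all neurons outside $P_j$ have negative preactivation. The only one with any positive input is the first relay neuron of block $j+1$, if that block exists. It receives $N$ equal activations through weights summing to $1-(N-1)<0$.

On $x_0$, the relay has zero preactivations, and the other neurons outside $P_0$ have negative ones. So the masked trajectory is clean.

A small nonzero $z$ affects only $q_0$. It makes the relay activations nonnegative, which can only lower the activations of $P_0$ and raise the output. Thus $\mathcal L(\theta,z)\ge\mathcal L(\theta,0)$, and Lemma 7(ii) applies.

**The perturbation.** The relay has $\eta_l=0$ in the first layers of blocks $2,\dots,J$. It has $\eta_l=1$ in the other block layers, and $\eta_l=1/N$ elsewhere. Every side weight has rate $1/N$ and leaves some $u_k$ with $k\le D-J$.

In the limit $N\to\infty$, we have $\nu=J/D$ and
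$$g_0=-(J-1)^2,\qquad g_k\le0\ \text{ for }k\le D-J-2,\qquad g_{D-J-1}=g_{D-J}=1.$$
Moreover,
$$(D-J-1)\frac JD\ge\frac{J(J^2-2)}{J^2+J-1}>1.$$
For large $N$, therefore, $g_k+1/N<k\nu$ for all $0\le k\le D-J$. For the remaining $k$, we have $g_k=D\nu-(D-k)\le k\nu$, because $\nu\le1$. Lemma 8 applies.

As $N\to\infty$, the exponent satisfies
$$-\frac{g_0}E\longrightarrow\frac{(J-1)^2}{2J+J/D}>\frac J2-1>\frac{\sqrt L}2-\frac74.$$
The first inequality is equivalent to $J(J-2)<2D$. The second follows from $L<(J+1)(J+2)<(J+\frac32)^2$. A sufficiently large fixed $N$ proves the theorem. ∎

## Appendix E. Proof of Theorem 5

We need a finer version of Lemma 6. When $r=1$ and all bundles are single neurons, put
$$f_e^*=\sum_{i:e\in P_i}m_i,\qquad v_e^*=\sqrt{f_e^*/\pi_e}.$$

**Lemma 9.** *In this setting, fix balanced masses and the frozen weights. Define $\bar w$ by setting $w_e=v_e^*e^{\pi_es_0}$ on non-input edges, and choosing the input edges so that every masked margin equals $e^{Es_0}$. For large $s_0$, the masked flow from every point in some neighborhood of $\bar w$ satisfies the conclusions of Lemma 6, and*
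$$|q_i-q_j|\le C\quad\text{for all }i,j\text{ and all }s\ge s_0,$$
*with $C$ independent of $s_0$.*

### E.1 The Construction

Let $n=\lfloor\sqrt D\rfloor$ and $J=\lfloor n/10\rfloor$. For $1\le j\le J$, block $j$ consists of the $n$ layers ending at $b_j=\lceil0.8D\rceil+jn$. Each block layer has one distinguished *express* neuron.

For each block, take $n$ triples of points $(x,x',x'')$ with labels $(+1,+1,-1)$. Write $b=b_j$. Their hidden paths consist of single neurons:

- The path of $x$ is private in layers $1,\dots,b-n$, and then uses the express neurons of its block. In layers $b+1,\dots,D$, it follows a *tail* shared only with $x'$.
- The path of $x'$ is private up to layer $b$, and then follows that tail.
- The path of the *guard* $x''$ is private.

Add a point $x_0$ with label $-1$ and a private path. There are $3nJ+1\le L$ points, and this number also bounds the width.

Give $x_0$ and all guards mass $1$. With $\tau=b/D$, give $x$ mass $\mu$ and $x'$ mass $\beta-\mu$, where
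$$\frac1\mu=2-\tau+\frac{n^2-n}b,\qquad\beta=1+\mu\tau.$$
These definitions give
$$\mu(b-n)+n^2\mu+\beta(D-b)=(\beta-\mu)b+\beta(D-b)=D.$$
So the masses are balanced, with $E=D+M$. Since $0.8\le\tau\le0.9+o(1)$ and $1/\mu=2-\tau+1/\tau+o(1)$, for large $D$ we have
$$0.4<\mu<0.46,\qquad1.32<\beta<1.42,\qquad E\le1.25D.\tag{5}$$

The relay follows the path of one point $x$ of block $1$ up to that block. It then passes through all the express neurons, and ends along one tail of block $J$.

All frozen weights are $-1$, with the following exceptions.

1. In each triple, the weight from layer $l$ of $P_x$ to layer $l+1$ of $P_{x''}$ is $+1$, for $1\le l\le b-n$.
2. The weight from the last express neuron of a block to the first one of the next block is $+1$.
3. In each triple, the weight from layer $l-1$ of $P_{x''}$ to layer $l$ of $P_x$ is zero, for $3\le l\le D$. These weights form $z^1$.
4. The weights from $P_0$ to the relay are zero. These form $z^0$.

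Let $z=(z^0,z^1)$, and take $\bar w$ from Lemma 9 with $s_0$ large. Until Section E.5, we consider masked trajectories starting near $\bar w$ with $z=0$.

### E.2 Activation Patterns

Fix a triple. On input $x$, let $h_l$ be the masked activation of $P_x$ in layer $l$. By Lemma 6, $h_l\asymp e^{(l-d_l)s}$ for numbers $d_l$ with
$$d_l=(1-\mu)l\quad(l\le b-n),\qquad d_l=(\beta-1)(D-l)\quad(l\ge b).$$
The sequence $d_l$ strictly increases up to layer $b-n$. It then strictly decreases, since $n\mu>1$ and $\beta>1$. By (5),
$$d_l>1-\mu\ \ (2\le l\le D-2),\qquad d_{D-1}<1-\mu,\qquad d_{b+1}\ge0.03D.\tag{6}$$

On input $x$, the guard's path becomes active in layer $2$. By the first inequality in (6), its activations satisfy
$$\tilde k_l\asymp e^{(\mu+l-2)s}\qquad(2\le l\le D-1),$$
because the later inputs from $P_x$ have smaller order. By the second inequality, $P_x$ switches off the guard's neuron in layer $D$.

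The only other neurons outside $P_x$ with positive input lie in layer $b+1$. They are the other tails of the block and the next express neuron. Their positive inputs are $O(e^{(b+1-d_{b+1})s})$, and by (6) the inhibition of order $\tilde k_b$ dominates. Thus every remaining neuron has negative preactivation.

On $x'$, all neurons outside its path have negative preactivation. The same holds on $x''$, except that layers $3,\dots,D$ of $P_x$ are at zero. It also holds on $x_0$, except that the relay is at zero. Hence the whole masked trajectory is clean.

### E.3 The Zero Weights Are Stable

We compute the first-order effect of one triple's weights $z_3,\dots,z_D$ in $z^1$. They affect only the margins $q$ of $x$ and $q''$ of $x''$. No other part of $z$ affects these two margins.

Let $k_l\asymp e^{ls}$ be the guard's activation on its own input. Let $\kappa_l$ be the frozen weight from layer $l$ of $P_x$ into the guard's path. Define
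$$\omega_l=\frac{z_lk_{l-1}}{h_l},\qquad\phi_l=\frac{\tilde k_l}{k_l},\qquad\Delta_l=\frac{\kappa_lh_l}{k_{l+1}}.$$
Then $\phi_l\asymp e^{(\mu-2)s}$ and $|\Delta_l|\asymp e^{-(1+d_l)s}$. Also, $\phi_l-\phi_{l-1}=\Delta_{l-1}$ for $3\le l\le D-1$.

Put $Y_2=0$ and
$$Y_l=\max(Y_{l-1}+\omega_l,0),\qquad Z_l=\max(-Y_{l-1}-\omega_l,0).$$
On $x''$, layer $l$ of $P_x$ has activation $h_lY_l+O(\|z\|^2)$. Up to $O(\|z\|^2)$, the two margins therefore change by
$$\delta q=q\sum_{l=3}^D\phi_{l-1}\omega_l,\qquad\delta q''=q''\sum_{l=3}^{D-1}\Delta_lY_l-qY_D.$$
Substitute $\omega_l=Y_l-Y_{l-1}-Z_l$ and sum by parts. With $\chi=q''e^{-q''}/(qe^{-q})$, the first-order change in the loss is
$$qe^{-q}\left[\sum_{l=3}^D\phi_{l-1}Z_l+\sum_{l=3}^{D-1}(\Delta_{l-1}-\chi\Delta_l)Y_l+\big(e^{q-q''}-\phi_{D-1}\big)Y_D\right].$$

Lemma 9 gives $\chi\asymp e^{q-q''}\asymp1$. For large $s_0$, every coefficient in the bracket is positive:

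- Each $\phi_l$ is positive, and $\phi_{D-1}$ is exponentially small.
- For $l\le b-n$, we have $\Delta_{l-1}>0$, and it dominates $|\Delta_l|$ because $d_{l-1}<d_l$.
- For $l>b-n$, we have $-\Delta_l>0$, and it dominates $|\Delta_{l-1}|$ because $d_l<d_{l-1}$.

Let $\mathcal L_1=\mathcal L-e^{-q_0}$. Since $|\omega_l|\le Y_l+Y_{l-1}+Z_l$, summing over the triples gives
$$\mathcal L_1(\theta,z^1)\ge\mathcal L_1(\theta,0)+c\|z^1\|\tag{7}$$
near each point of the trajectory, with a local constant $c>0$.

The weights $z^0$ affect only $q_0$, and they can only decrease it, as in Appendix D. By Lemma 7(ii), the masked trajectory is the unique EWN trajectory.

### E.4 The Perturbation

We apply Lemma 8 with $\nu=1$. Side weights have rates below $2$ and leave only layers $k\le b_J$. From block $J$ onwards, $g_k=k-d_k\le k$, where $d_k$ belongs to that block. It remains to check that $g_k<k-2$ for all $k\le b_J$.

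Within block $J$, this follows from (6). At its first layer, $g_k=\mu b_J\le0.46D$. Since $g_k$ is nondecreasing, this also covers the earlier blocks, where $k\ge0.8D$. Before the first block,
$$g_k\le0.46D-0.4\,n(n-1)(J-1)=-(0.04-o(1))D^{3/2}<-2.$$
The last estimate includes $k=0$. By (5), for large $L$,
$$-g_0/E\ge(0.032-o(1))\sqrt D>\sqrt L/40.$$

### E.5 An Open Set Reaches These Trajectories

Fix $s_0$ and a small neighborhood of $\bar w$ in the full weight space, so that the preceding analysis applies to all its points with $z=0$. The speed of the flow is bounded there. The constants below may depend on this neighborhood.

Apply Lemma 7(i) to $z^1$ and $\mathcal L_1$. By (7), the corresponding $V$ satisfies $\dot V\le-c\sqrt V$. So $z^1$ reaches zero in time $O(\|z^1(0)\|)$ and stays there.

Let $z_l^0$ be the weight from $P_0$ into $u_l$. On each smooth piece, the derivative of $e^{-q_0}$ in $z_l^0$ is zero if $u_l$ is off. It lies between two positive constants if $u_l$ is on. Indeed, the direct weight from $u_l$ into $P_0$, or into the output when $l=D$, contributes a positive amount. All other routes contribute nonnegative amounts, up to $O(\|z^0\|)$.

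Consequently every $z_l^0$ is nonincreasing, and:

- if $z_l^0>0$, then $u_l$ is active and $\dot z_l^0\in[-C,-c]$;
- if $z_l^0<0$ and $z_1^0,\dots,z_{l-1}^0\le0$, then $u_l$ has negative preactivation and $\dot z_l^0=0$.

Start with $z_1^0>0$ and $z_l^0>(C/c)z_{l-1}^0$ for $l\ge2$. By the first property, these weights reach zero in order, within time $z_D^0(0)/c$. By the second, they stay at zero.

These strict inequalities define a nonempty open subset of every ball around $\bar w$. If the ball is small enough, every trajectory from this subset reaches $z=0$ before leaving the fixed neighborhood. Sections E.2–E.4 then give the claimed rate. ∎

## Appendix F. Lemma Proofs

### F.1 Proof of Lemma 6

Primes denote derivatives in $s$. Put $\lambda_i=Mq_ie^{-q_i}/S$, so that $\sum_i\lambda_i=M$. Let $f_e$ and $f_B$ be the sums of $\lambda_i$ over the paths containing $e$ and $B$. Define $f_e^*$ in the same way using $m_i$.

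Let $\alpha_B$ be the common log-norm in bundle $B$. For an edge $e$ from $B'$ to $B$, put $v_e=\sqrt{N_{B'}}\,w_ee^{-\alpha_B}$, with $N_{B'}=1$ for input edges. The numbers $v_e^2$ over the edges entering $B$ sum to at most $1$. The masked flow is
$$(\log w_e)'=\frac{c_ef_e}{N_Bv_e^2},\qquad\alpha_B'=\frac{c_Bf_B}{N_B}.\tag{8}$$

Use the inner product $\langle a,b\rangle=\sum_BN_Ba_Bb_B$. Since the masses are balanced,
$$\langle\pi,\alpha'\rangle=\sum_i\lambda_i\sum_{B\in P_i}c_B\pi_B=ME,\qquad\|\pi\|^2=ME.$$
Initially $Q\asymp e^{Es_0}>0$. By (2) and Cauchy–Schwarz, $(\log Q)'\ge\|\alpha'\|^2/M\ge E$. Hence the quantity
$$\langle\pi,\alpha\rangle-M\log Q=\sum_im_i\log\frac{q_i}Q+\sum_ec_ef_e^*\log\frac1{v_e}+\text{const}\tag{9}$$
is nonincreasing. It starts at $O(1)$, and every term in the two sums is nonnegative. So all these terms stay bounded. As $\langle\pi,\alpha\rangle=MEs+O(1)$, we obtain
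$$v_e\asymp1,\qquad q_i\asymp Q\asymp e^{Es}.$$

It remains to control the individual norms. Put
$$a=\alpha-\alpha(s_0)-(s-s_0)\pi,\qquad\Lambda_i=\int_{s_0}^s(\lambda_i-m_i).$$
By (8), $a_B=(c_B/N_B)\sum_{i:B\in P_i}\Lambda_i$. First-layer bundles are private, so $|\Lambda_i|\le C\|a\|$. The bounds on $q_i$ and $v_e$ give $\sum_{B\in P_i}c_Ba_B=O(1)$. Therefore
$$\|a\|^2=\sum_i\Lambda_i\sum_{B\in P_i}c_Ba_B\le C\|a\|.$$
Thus $a=O(1)$ and $w_e\asymp e^{\pi_es}$.

Finally, if $s$ stayed bounded as $t\to\infty$, then $ds/dt=S/M$ would be bounded below by a positive constant. This is a contradiction. ∎

### F.2 Proof of Lemma 7

Set $z=0$ in any smooth piece. By induction over the layers, the neurons that were at zero remain at zero, and $P_i$ receives no input from outside itself. So every piece equals the masked loss $\hat{\mathcal L}(\theta)$ when $z=0$.

Each Clarke subgradient is a convex combination of gradients of pieces that agree with $\mathcal L$ at that point. Taylor expansion of these pieces in $z$ gives
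$$\langle\xi_z,z\rangle=\mathcal L(\theta,z)-\mathcal L(\theta,0)+O(\|z\|^2).$$
By (1), $\dot V=-2\langle\xi_z,z\rangle+O(V)$. The same computation applies to a subset of $z$ and its loss terms. This proves (i).

Under the hypothesis of (ii), $\dot V\le CV$ locally. By Gronwall's inequality, an EWN trajectory starting with $z=0$ keeps $z=0$. There, $\xi_\theta=\nabla\hat{\mathcal L}(\theta)$ for every subgradient. So the trajectory solves the smooth masked equation, whose solution is unique. Repeating this local argument along the masked trajectory proves (ii). ∎

### F.3 Proof of Lemma 8

Let $x_1$ be the input where the relay starts. Evaluate the net on $x_0+Ae^{g_0s}x_1$, with $A>0$ fixed and $s$ large. We claim that the only active neurons in hidden layer $k$ are:

- the neuron of $P_0$, with activation $\asymp e^{k\nu s}$;
- the neuron $u_k$, with activation $\asymp Ae^{g_ks}$.

The corresponding statement holds at the input. Assume it in layer $k$. By (a), inhibition from $u_k$ is negligible for the next neuron of $P_0$. By (b), inhibition from $P_0$ dominates every positive input to a neuron outside $P_0$ and the relay. The neuron $u_{k+1}$ receives input only from $u_k$. This proves the claim.

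Now $g_D=D\nu$, and both output weights have magnitude $\asymp e^{Ms}$. For a sufficiently large fixed $A$, the output is therefore positive for all large $s$. Hence $R=O(e^{g_0s})$. Lemma 6 and Theorem 3 give $e^{Es}\asymp Q\sim\log t$, which completes the proof. ∎

### F.4 Proof of Lemma 9

Here $o(1)$ denotes a quantity that tends to zero as $s_0\to\infty$, uniformly in $s\ge s_0$. The neighborhood may shrink with $s_0$, and Lemma 6 applies throughout it.

Initially, $q_i/Q=1+o(1)$ and $v_e=v_e^*+o(1)$. By (9), the quantity
$$\sum_im_i\log\frac{q_i}Q+\sum_ef_e^*\log\frac{v_e^*}{v_e}$$
is nonincreasing, and it starts at $o(1)$. The first sum is nonnegative. Gibbs' inequality at each neuron shows that the second is nonnegative and vanishes only at $v=v^*$. Consequently $q_i/Q=1+o(1)$ and $v_e=v_e^*+o(1)$ at all times. In particular,
$$\lambda_i=(1+o(1))Me^{-(q_i-Q)}.$$

Put $T=\sum_im_i(q_i-Q)$, which is initially $O(1)$. By (8), $q_i'=q_i\sum_{e\in P_i}f_e/v_e^2$. Also, $Q'=\sum_ie^{-(q_i-Q)}q_i'$. Therefore
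$$\frac{T'}Q=\sum_e\frac{(f_e^*-f_e)f_e}{(v_e^*)^2}+o(1).$$
Since the masses are balanced,
$$\sum_e\frac{(f_e^*-f_e)f_e^*}{(v_e^*)^2}=\sum_B(\pi_B-f_B)\pi_B=0.$$
Subtracting this identity turns the previous sum into $-\sum_e(f_e-f_e^*)^2/(v_e^*)^2$. Keeping only the input edges gives
$$\frac{T'}Q\le-\sum_i(\lambda_i-m_i)^2+o(1).$$

If $T$ exceeds a sufficiently large constant, then some $q_i-Q$ is large, and so $\lambda_i\le m_i/2$. For large $s_0$, this forces $T'<0$. Thus $T$ stays bounded independently of $s_0$. Its summands are nonnegative, so every $q_i-Q$ is bounded. ∎
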